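# The Communication Cost of Efficient Semi-Supervised Estimation in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data reduce the variance of a generalized linear model (GLM) estimator when they contain variables that predict its residual. We determine how much of this gain survives when the data are distributed. Each machine holds $n$ labeled observations, there are $K$ predictive variables, and each worker exchanges $b$ bits with the master in any number of rounds. In a Gaussian model with $K=o(n)$ and sufficiently many machines, we find the minimax risk over all protocols, including its constant. The master's unlabeled data are worthless when $b\ll K^2/n$ and are fully used when $b\gg K^2/n$. This threshold is far below the cost of transmitting the imputation model. A two-round algorithm attains the bound, and its guarantee extends to misspecified sub-Gaussian GLMs. The lower bound rests on a new uncertainty inequality for interactive protocols, which also gives the threshold $K^2/n$ for binary responses.

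**Keywords:** Distributed Learning, Semi-supervised Learning, Generalized Linear Model, Semiparametric Efficiency, Communication Complexity

## 1. Introduction

Unlabeled data can serve two purposes in distributed estimation. The first is to save rounds of communication. Tu et al. (2024) achieve this for GLMs by improving the Hessian in the approximate Newton method (Shamir et al., 2014; Jordan et al., 2019). Their estimator has the same asymptotic variance as the supervised one.

The second is to reduce that variance. On a single machine this is possible when the model is misspecified or surrogate variables are available (Chakrabortty and Cai, 2018; Zhang et al., 2019; Azriel et al., 2022; Hou et al., 2023), and the efficiency bounds are known (see Xu et al., 2025). Tu et al. (2024, Remark 3 and Section 5) ask for distributed versions and expect the gain to carry over. Federated procedures with this aim include Luo et al. (2024) and Huang et al. (2025). To our knowledge, no lower bound is known on the communication that the gain requires.

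In this paper we find the exact trade-off. Consider its simplest case, the estimation of $\mathbb EY$ from $N=mn$ labeled observations on $m$ machines. Suppose that $K$ Gaussian covariates explain variance $V$ and leave variance $\sigma^2$, and that the master has unlimited unlabeled data. The supervised risk is $(\sigma^2+V)/N$ and the centralized semi-supervised risk is $\sigma^2/N$. With $b$ bits per worker, we show that the minimax risk is asymptotically

$$
\frac1N\left\{\sigma^2+\Big(\frac1V+\frac{2\log 2\cdot nb}{\sigma^2K^2}\Big)^{-1}\right\}.\tag{1}
$$

This has three consequences. First, a fixed amount of information about the imputation model need not be sent for each of its coefficients: $b\gg K^2/n$ suffices, and $K^2/n=o(K)$. Second, protocols that send polylogarithmically many numbers, as distributed Newton methods do in fixed dimension, gain nothing once $K$ exceeds $\sqrt n$ by polylogarithmic factors. Third, the general form of (1) shows that unlabeled data stored next to the labels count in full, while those on the master are discounted.

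Existing lower bounds mainly concern the cost of estimating a high-dimensional parameter (Zhang et al., 2013; Braverman et al., 2016; Barnes et al., 2020). Our target is a scalar whose optimal rate is cheap to attain, and the cost comes from the nuisance parameter. Hadar et al. (2019) obtain sharp constants for interactive estimation of a correlation, and a linear information bound for the Gap-Hamming problem. In our problem both parties already know the nuisance parameter accurately, and the answer is sublinear in its dimension.

Our algorithm uses correlated sampling (Braverman and Rao, 2014; Li and Anantharam, 2021) to reach a common reconstruction in the sense of Steinberg (2009). The scale $n\asymp K^2$ also appears in replicable mean estimation (Hopkins et al., 2024). Our lower bound does not assume that the machines agree on any imputation model.

Section 2 describes the method, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Logarithms and entropies are natural.

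## 2. Methodology

### 2.1 Setup

An observation is $(X,W,Y)\in\mathbb R^p\times\mathbb R^K\times\mathbb R$, and an unlabeled observation is $(X,W)$. The vector $W$ may consist of surrogates, omitted covariates or basis functions of $X$. The target is

$$
\beta^*=\operatorname*{argmin}_\beta\ \mathbb E\{-YX^T\beta+\psi(X^T\beta)\},
$$

and the GLM need not be correct. Let $H=\mathbb E\{\psi''(X^T\beta^*)XX^T\}$ and $R=Y-\psi'(X^T\beta^*)$, so that $\mathbb E(XR)=0$. Define

$$
\Gamma=\mathbb E(WX^T)\{\mathbb E(XX^T)\}^{-1},\quad Z=W-\Gamma X,\quad S=\mathbb E(ZZ^T),\quad a=S^{-1}\mathbb E(ZR),\quad e=R-a^TZ .
$$

All observations are i.i.d. Machine $j\le m$ holds a set $\mathcal H_j$ of $n^*$ observations, of which a subset $\mathcal D_j$ of size $n$ is labeled. Machine 1 is the master and holds a further unlabeled set $\mathcal M$ of size $M$. Put $N=mn$.

In a **$b$-bit protocol**, each worker exchanges at most $b$ bits with the master, counting both directions. A worker sees only its own link, and the bits already sent on a link determine who speaks next on it. Rounds, computation and public randomness are unrestricted. The master outputs the estimate.

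### 2.2 Imputed Loss

For any function $g(X,W)$ we have $\mathbb E(YX)=\mathbb E\{X(Y-g)\}+\mathbb E(Xg)$. If $G$ estimates the first term, the master can minimize

$$
\mathcal L(\beta;g,G)=\frac1M\sum_{i\in\mathcal M}\big\{\psi(X_i^T\beta)-g(X_i,W_i)X_i^T\beta\big\}-G^T\beta .\tag{2}
$$

With $g=\psi'(X^T\beta_0)$ this is the surrogate loss of Tu et al. (2024). With general $g$ it is the prediction-powered loss of Angelopoulos et al. (2023a).

The difficulty is that a worker and the master must use the same $g$. If each fits its own, the mismatch creates a bias that can dominate $N^{-1/2}$.

### 2.3 Distributed Estimation with an Agreed Imputation

Suppose the master has an accurate estimate $a_0$ of $a$, and worker $j$ has an estimate $\hat a_j$ with squared error about $\tau^2K/n$. They can agree on a draw from $\mathcal N(a_0,\Delta^2I)$ using about $|\hat a_j-a_0|^2/(2\Delta^2)$ nats. The added noise costs variance of order $K\Delta^2$. The product of the two costs is $\tau^2K^2/(2n)$, whatever the value of $\Delta$.

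Below, a real number is sent by clipping it to $[-N^3,N^3]$ and rounding it to a multiple of $N^{-2}$. This takes $O(\log N)$ bits.

**Algorithm 1.** The inputs are a fixed Lipschitz function $F$ with $F(0)=0$, a weight $c\in[0,1]$ and a constant $\tau>0$. Let $\delta\to0$ sufficiently slowly, and set

$$
\Delta^2=\frac{(1+\delta)\tau^2K}{2nb\log2},\qquad n_0=\big\lceil(n\max\{K,\log^4N\})^{1/2}\big\rceil .
$$

1. The master minimizes its labeled loss and sends the rounded minimizer $\beta_0$. Machine $j$ regresses $Y-\psi'(X^T\beta_0)$ on $(X,W)$ by least squares. Let $\hat a_j$ be the coefficient of $W$.
2. The $K$ coordinates are split into blocks of size of order $\min\{K,b/\log N\}$. Each block of $\hat a_j$ is reported by its own group of $k$ pilot workers, where $k\to\infty$ slowly. The master averages the reports to form $a_0$. Let $J$ be the set of remaining workers.
3. For each $j\in J$, the master draws an independent $\tilde a_j\sim\mathcal N(a_0,\Delta^2I)$. Worker $j$ recovers it from a message of $\lceil(1-\delta/8)b\rceil$ bits, using Lemma 6.
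4. Worker $j\in J$ sets aside $n_0$ labeled observations, leaving $\mathcal D_j'$ and $\mathcal H_j'$. From those set aside it computes $\check a_j$ as in step 1, and the least squares coefficient $\check\Gamma_j$ of $W$ on $X$. Let $\gamma_j$ be the rounding of $\check\Gamma_j^T\tilde a_j$, and let
$$
\check g_j=\psi'(X^T\beta_0)+F\{\check a_j^T(W-\check\Gamma_jX)\},\qquad g_j=\psi'(X^T\beta_0)+cF(\tilde a_j^TW-\gamma_j^TX).
$$
The worker sends $\gamma_j$ and
$$
G_j=\frac1{|\mathcal D_j'|}\sum_{i\in\mathcal D_j'}X_i\{Y_i-\check g_j(X_i,W_i)\}+\frac1{|\mathcal H_j'|}\sum_{i\in\mathcal H_j'}X_i(\check g_j-g_j)(X_i,W_i).
$$
5. The master outputs $\hat\beta=\operatorname{argmin}\mathcal L(\beta;\bar g,\bar G)$, where bars denote averages over $J$.

When $c=0$, steps 2 and 3 are omitted.

## 3. Theoretical Results

Throughout, $C_0$ is a fixed constant and $v$ is a fixed unit vector.

**Assumption 1** The dimension $p$ is fixed. The function $\psi$ is convex with $|\psi''|,|\psi'''|\le C_0$. Also $|\beta^*|\le C_0$ and $\lambda_{\min}(H)\ge1/C_0$.

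**Assumption 2** The response $Y$ and all unit projections of $(X,Z)$ have sub-Gaussian norm at most $C_0$. The second moment matrix of $(X,Z)$ has smallest eigenvalue at least $1/C_0$, and $\|\Gamma\|\le N$. The constant $\tau$ satisfies $\mathbb E|S^{-1}Ze|^2\le(\tau^2+o(1))K$.

**Assumption 3** We have $m,n,K\to\infty$ and $\log N=o(\min\{b,K,n^{1/4}\})$. Moreover,

$$
\frac{n^*}n\to\rho\in[1,\infty),\qquad\frac MN\to\nu\in(0,\infty],\qquad\frac{K^2}{2nb\log2}\to\kappa\in[0,\infty].
$$

By the Cauchy–Schwarz inequality, a large enough $\tau$ always satisfies the last part of Assumption 2.

### 3.1 Asymptotic Normality

Let $\ell=v^TH^{-1}X$ and $f=F(a^TZ)$. For $\zeta\sim\mathcal N(0,I_K)$, let $f_\zeta=F\{(a+\tau\sqrt{\kappa/K}\,\zeta)^TZ\}$. If $\kappa=\infty$, take $c=0$ and $cf_\zeta=0$.

**Theorem 1** *Suppose Assumptions 1 to 3 hold, $K=o(n)$ and $K\log N=o(mb)$. Then Algorithm 1 is a two-round $b$-bit protocol. Uniformly over the data distribution, the bounded-Lipschitz distance between the law of $\sqrt N\,v^T(\hat\beta-\beta^*)$ and $\mathcal N(0,\mathcal V)$ tends to zero, where*

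$$
\mathcal V=\Big(1-\frac1\rho\Big)\operatorname{Var}\{\ell(R-f)\}+\frac1\rho\,\mathbb E_\zeta\operatorname{Var}\{\ell(R-cf_\zeta)\}+\frac{c^2}\nu\operatorname{Var}\{\ell\,\mathbb E_\zeta f_\zeta\}.\tag{3}
$$

*Without the condition $K\log N=o(mb)$, the same holds with $2\kappa$ in place of $\kappa$, if step 2 is replaced by $a_0=\hat a_1$ and $\Delta^2$ is doubled.*

Suppose $\kappa=0$ and $f=\mathbb E(R\mid X,W)$. With $c=(1+\rho/\nu)^{-1}$, formula (3) becomes $\operatorname{Var}\{\ell(R-f)\}+\operatorname{Var}(\ell f)/(\rho+\nu)$, the centralized efficiency bound. The weight $c$ plays the role of the power tuning in Angelopoulos et al. (2023b).

### 3.2 Minimax Risk

Fix $\sigma,V>0$, a point $\beta^\circ$, and a sub-Gaussian law of $X$ such that $\Sigma_X=\mathbb E(XX^T)$ and $H_\circ=\mathbb E\{\psi''(X^T\beta^\circ)XX^T\}$ are nonsingular. The **Gaussian model** is

$$
W=\Gamma X+Z,\qquad Y=\psi'(X^T\beta^\circ)+X^Tu+a^TZ+\sigma\epsilon,\tag{4}
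$$

where $(Z,\epsilon)\sim\mathcal N(0,I_{K+1})$ is independent of $X$. The unknown parameters satisfy $|u|\le N^{-1/3}$, $\|\Gamma\|\le K$ and $\big||a|^2-V\big|\le K^{-1/4}$. Put $\omega^2=v^TH_\circ^{-1}\Sigma_XH_\circ^{-1}v$.

As usual in local asymptotic minimax theory, we truncate the loss:

$$
\underline{\mathcal R}=\lim_{C\to\infty}\liminf_{N\to\infty}\ \inf_{b\text{-bit protocols}}\ \sup_P\ \mathbb E_P\min\big\{N|v^T(\hat\beta-\beta^*)|^2,\,C\big\}.
$$

Define $\overline{\mathcal R}$ in the same way with $\limsup$. Lower bounds on $\underline{\mathcal R}$ apply also to the untruncated mean squared error.

**Theorem 2** *(Exact efficiency bound) Consider the Gaussian model, with $\psi$ as in Assumption 1. Suppose Assumption 3 holds and $K=o(n)$. Then*

$$
\underline{\mathcal R}\ge\omega^2\Big(\sigma^2+\frac V{\rho+\nu_b}\Big),\qquad\text{where}\qquad\frac1{\nu_b}=\frac1\nu+\frac{\sigma^2\kappa}{\rho V}.\tag{5}
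$$

*If also $K\log N=o(mb)$, then $\underline{\mathcal R}$ and $\overline{\mathcal R}$ both equal this bound. It is attained by Algorithm 1 with $F(t)=t$, $\tau=\sigma$ and $c=V/(V+\sigma^2\kappa+\rho V/\nu)$.*

Formula (5) is the centralized bound with the master's relative sample size $\nu$ replaced by $\nu_b$. However many unlabeled observations the master holds, they are worth at most $N\rho V/(\sigma^2\kappa)$ of them. The workers' own unlabeled data enter through $\rho$ without any discount. Rounds beyond the second bring no improvement.

The next result needs no relation between $K$ and $n$.

**Theorem 3** *Consider the Gaussian model under Assumption 3, with $\psi$ as in Assumption 1. If $b=o(\min\{K,K^2/n\})$, then $\underline{\mathcal R}\ge\omega^2(\sigma^2+V/\rho)$, even when $\nu=\infty$.*

For $\rho=1$ this is the variance of the supervised estimator.

### 3.3 Two Examples

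**Linear regression** For $\psi(t)=t^2/2$, model (4) is a linear regression in which $W$ is omitted from the working model. Taking $X\equiv1$, $\rho=1$ and $\nu=\infty$ in Theorem 2 gives (1). Recovering a fraction $\varphi\in(0,1)$ of the centralized gain then takes

$$
b\sim\frac{\varphi}{1-\varphi}\cdot\frac{\sigma^2}{2V\log2}\cdot\frac{K^2}n\quad\text{bits per worker.}
$$

**Logistic regression** Let $X\equiv1$ and $\psi(t)=\log(1+e^t)$, so that $\beta^*$ is the log-odds of a binary outcome. Let $W\sim\mathcal N(x,I_K)$ and

$$
\mathbb P(Y=1\mid W)=q+\theta q(1-q),\qquad q=\Phi\{a^T(W-x)\},
$$

where $\Phi$ is the standard normal distribution function. The parameters satisfy $|\theta|\le N^{-1/3}$, $|x|\le K$ and $\big||a|^2-V\big|\le K^{-1/4}$. For $T\sim\mathcal N(0,V)$, put $\varsigma=\mathbb E[\Phi(T)\{1-\Phi(T)\}]$ and $\chi=\mathbb E\Phi'(T)$.

**Proposition 4** *In this model, suppose Assumption 3 holds with $K=o(n)$, $n^*=n$ and $\nu=\infty$. If $\kappa=0$, then $\underline{\mathcal R}=\overline{\mathcal R}=16\varsigma$, the centralized bound. If $\kappa>0$, then*

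$$
\underline{\mathcal R}\ge\frac{16\varsigma^2}{\varsigma-\chi^2(1+1/V+1/\kappa)^{-1}}>16\varsigma .
$$

Thus efficiency is attainable in this model if and only if $nb/K^2\to\infty$.

### 3.4 Theory on Two Machines

The lower bounds come from a nonasymptotic inequality. Fix $s>0$ and let $U_t=(a_t,x_t,y_t)\in\mathbb R^{2K+1}$, $0\le t\le1$. Here $a_t-a_0$, $x_t-x_0$ and the scalar $\eta_t$ are independent standard Brownian motions, independent of $U_0$, and

$$
dy_t=a_t^Tdx_t+s\,d\eta_t .\tag{6}
$$

Assume that $U_0$ has a bounded density and finite second moments. Write $\mathsf h$ for differential entropy and $\operatorname{mmse}(\xi\mid\mathcal O)=\mathbb E\{\xi-\mathbb E(\xi\mid\mathcal O)\}^2$.

**Theorem 5** *Let $\Pi$ be the transcript of any $b$-bit interactive protocol between a party holding $U_0$ and a party holding $U_1$. Then*

$$
\operatorname{mmse}(\eta_1\mid U_0,\Pi)\ge\frac{K^2}{K^2+2s^2\{b\log2+\mathsf h(U_1)-\mathsf h(U_0)\}} .
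$$

The obstruction is that $a^Tdx$ is not the differential of a function. Given the transcript, $U_t$ is a Schrödinger bridge (see Léonard, 2014). Entropy identities of the type in Föllmer (1985) show that the information cost of the protocol controls the integrated Fisher information of this bridge. A commutator argument, like the one for the lowest Landau level (Avron et al., 1978), then turns small Fisher information into large estimation error.

## 4. Concluding Remarks and Future Study

We have shown that the variance reduction from the master's unlabeled data costs order $K^2/n$ bits per worker, and we have found the exact trade-off in the Gaussian model. Several questions remain. For $K\gtrsim n$ we prove only the lower bound of Theorem 3. For binary responses we find the threshold but not the constant. The sampling step of Algorithm 1 is not computationally efficient, and we report no experiments; a polynomial-time protocol with the same communication cost would be valuable. Finally, our lower bounds charge a worker for the bits it receives, so they do not cover a free broadcast channel.

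## Appendix

Appendix A proves Theorem 1. Appendix B proves the results of Sections 3.2 and 3.3, using Theorem 5. Appendix C proves Theorem 5.

## Appendix A. Proofs for Section 3.1

The first lemma is a form of the correlated sampling of Braverman and Rao (2014) and Li and Anantharam (2021).

**Lemma 6** *Let the master hold $a_0$ and a worker hold $\hat a$. Fix $r,\Delta>0$ and $u\ge1$, and suppose $b'\log2\ge\{r/(\sqrt2\Delta)+\sqrt{2u}\}^2$. Using public randomness, the master can draw $\tilde a\sim\mathcal N(a_0,\Delta^2I)$ and send $b'$ bits so that, whenever $|\hat a-a_0|\le r$, the worker recovers $\tilde a$ with probability at least $1-3e^{-u}$.*

**Proof** Take a public Poisson process $\{(z_i,t_i)\}$ on $\mathbb R^K\times(0,\infty)$ with Lebesgue intensity. Give its points independent uniform labels of $b'$ bits. Let $\phi$ be the density of $\mathcal N(0,\Delta^2I)$.

The master selects the point minimizing $t_i/\phi(z_i-a_0)$ and sends its label. By the mapping theorem, its location $\tilde a$ has law $\mathcal N(a_0,\Delta^2I)$, and the minimum is standard exponential.

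Put $k_0=r^2/(2\Delta^2)$ and $\Lambda=u\exp(k_0+2\sqrt{k_0u})$. The worker looks for the label among the points with $t_i\le\Lambda\phi(z_i-\hat a)$. The log-ratio $\log\{\phi(\tilde a-a_0)/\phi(\tilde a-\hat a)\}$ has law $\mathcal N(k_1,2k_1)$ for some $k_1\le k_0$. So the selected point is missing from the list with probability at most $2e^{-u}$. The list has expected size $\Lambda$, so another of its points has the same label with probability at most $\Lambda2^{-b'}\le e^{-u}$. ■

We use three standard facts.

- **(F1)** For $n$ i.i.d. sub-Gaussian vectors in dimension $O(K)$, the sample second moment matrix is within $O(\sqrt{(K+u)/n})$ of its mean in spectral norm, with probability at least $1-2e^{-u}$, provided $K+u\le n$ (Vershynin, 2010, Theorem 5.39 and Remark 5.40).
- **(F2)** For i.i.d. centered vectors $\xi_i$ with $w=\|\mathbb E\xi_1\xi_1^T\|$ and fixed $\varepsilon\in(0,1)$, Theorem 4 of Adamczak (2008) gives
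$$
\mathbb P\Big(\Big|\sum_{i\le n}\xi_i\Big|\ge(1+\varepsilon)\mathbb E\Big|\sum_{i\le n}\xi_i\Big|+t\Big)\le e^{-t^2/(4nw)}+3\exp\Big(-\frac t{C_\varepsilon\|\max_i|\xi_i|\|_{\psi_1}}\Big).
$$
- **(F3)** Suppose a random convex function has gradient $-\Xi=O_{\mathbb P}(r_N)$ at $\beta^*$, with $r_N\to0$. Suppose its Hessian is $H+o_{\mathbb P}(1)$ uniformly on balls of radius $O(r_N)$ around $\beta^*$. Then its minimizer is $\beta^*+H^{-1}\Xi+o_{\mathbb P}(r_N)$. This follows from a Taylor expansion and convexity.

Under Assumptions 1 and 2, the Hessian condition in (F3) holds for the master's labeled loss and for (2). In particular, $|\beta_0-\beta^*|=O_{\mathbb P}(n^{-1/2})$.

**Lemma 7** *Under the conditions of Theorem 1,*

$$
\max_j|\hat a_j-a|\le(\tau+o_{\mathbb P}(1))\sqrt{K/n},\qquad|a_0-a|=o_{\mathbb P}(\sqrt{K/n}),\qquad\max_j\big(|\check a_j-a|+\|\check\Gamma_j-\Gamma\|\big)=o_{\mathbb P}(1).
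$$

**Proof** The coefficient of $W$ in a regression on $(X,W)$ equals the coefficient of $Z$ in a regression on $T=(X,Z)$. The response is $a^TZ+e+\psi'(X^T\beta^*)-\psi'(X^T\beta_0)$, and $\mathbb E(Te)=0$.

By (F1), all local second moment matrices of $T$ are simultaneously within $o_{\mathbb P}(1)$ of the population matrix, which is block diagonal. So the terms involving $\psi'$ contribute $O_{\mathbb P}(n^{-1/2})$ to the coefficient, uniformly in $j$.

Apply (F2) to $T_ie_i$ and to $S^{-1}Z_ie_i$, with $t=\varepsilon\sqrt{nK}$. Here $w=O(1)$ and the Orlicz norm is $O(\sqrt K\log n)$. By Assumption 3 the failure probability is $o(1/N)$. Hence $\hat a_j-a=L_j+r_j$, where

$$
L_j=\frac1n\sum_{i\in\mathcal D_j}S^{-1}Z_ie_i,\qquad\max_j|L_j|\le(\tau+o_{\mathbb P}(1))\sqrt{K/n},\qquad\max_j|r_j|=o_{\mathbb P}(\sqrt{K/n}).
$$

This is the first claim. The third follows from the same argument with $n_0$ in place of $n$, since $\check\Gamma_j-\Gamma$ is the least squares coefficient of $Z$ on $X$.

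For the second claim, the terms $L_j$ contribute $O(K/(nk))$ to the expected squared error of $a_0$. Choose $\varepsilon_N\to0$ such that $\max_j|r_j|\le\varepsilon_N\sqrt{K/n}$ with probability tending to one, and set $r_j$ to zero when it exceeds this bound. The truncated $r_j$, $j\ge2$, are identically distributed. By Jensen's inequality within each block and summation over blocks, they contribute at most $\varepsilon_N^2K/n$. Rounding is negligible. ■

**Proof of Theorem 1** The number of pilot workers is $O(k+kK\log N/b)$, which is $o(m)$ for slowly growing $k$. Choose $\delta$ so slowly decreasing that $\log N=o(\delta^2b)$ and that, with probability tending to one,

$$
\max_j|\hat a_j-a_0|^2\le r^2:=(1+\delta/2)\tau^2K/n .
$$

Then $r^2/(2\Delta^2)\le(1-\delta/4)b\log2$, so Lemma 6 applies with $u=2\log N$. The other messages on a link in $J$ take $O(\log N)=o(\delta b)$ bits. All workers decode correctly with probability tending to one. We may therefore analyze the estimator in which every worker uses the master's draw $\tilde a_j=a_0+\Delta\zeta_j$. The $\zeta_j$ are i.i.d. standard Gaussian and independent of all data.

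Condition on the master's labeled data, the pilot data, the observations set aside and the $\zeta_j$. All $g_j$ and $\check g_j$ are then fixed. When $\kappa<\infty$, we have $K\Delta^2\to\tau^2\kappa$ and $\max_j|\tilde a_j|=O_{\mathbb P}(1)$. By Lemma 7, the functions

$$
\check g_j-\psi'(X^T\beta^*)-f\qquad\text{and}\qquad g_j-\psi'(X^T\beta^*)-cf_{\zeta_j}
$$

are $o_{\mathbb P}(1)$ in $L^8(P)$, uniformly in $j$. Up to negligible rounding, the negative gradient of (2) at $\beta^*$ is

$$
\Xi=\bar G+\frac1M\sum_{i\in\mathcal M}X_i\{\bar g(X_i,W_i)-\psi'(X_i^T\beta^*)\}.
$$

The conditional mean of $G_j$ is $\mathbb E\{X(Y-g_j)\}$. Hence the conditional mean of $\Xi$ is exactly $\mathbb E(XR)=0$.

Put $A=\ell(R-f)$ and $B=\ell(f-cf_{\zeta_j})$. Separating labeled and unlabeled observations, $n$ times the conditional variance of $v^TH^{-1}G_j$ is, up to $o_{\mathbb P}(1)$,

$$
\operatorname{Var}(A+B/\rho)+\frac{\rho-1}{\rho^2}\operatorname{Var}B=\Big(1-\frac1\rho\Big)\operatorname{Var}A+\frac1\rho\operatorname{Var}(A+B).
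$$

By the law of large numbers over the $\zeta_j$, the average of these quantities gives the first two terms of (3), and the sum over $\mathcal M$ gives the third. The summands of $\Xi$ are conditionally independent with bounded fourth moments. Lyapunov's theorem and (F3) finish the proof. All bounds depend only on the constants and sequences in the assumptions, which gives uniformity.

If $a_0=\hat a_1$, apply (F2) to $L_j-L_1$. This gives $\max_j|\hat a_j-a_0|\le(\sqrt2\tau+o_{\mathbb P}(1))\sqrt{K/n}$, and the rest is unchanged. ■

## Appendix B. Proofs for Sections 3.2 and 3.3

**Lemma 8** *Suppose two joint laws of $(\xi,\mathcal O)$ are at total variation distance $o(1)$, and $\mathbb E\xi^4=O(1)$ under both. Then their values of $\operatorname{mmse}(\xi\mid\mathcal O)$ differ by $o(1)$.*

**Proof** The square root of the mmse is 1-Lipschitz in $\xi$ for the $L^2$ norm. Clipping $\xi$ to $[-t,t]$ therefore changes it by $O(1/t)$. After clipping, the optimal predictors are bounded by $t$, so the two values differ by at most $4t^2$ times the total variation distance. Let $t\to\infty$ slowly. ■

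For Theorem 2 and Proposition 4, let $n'=n$. For Theorem 3, choose $n'$ with $\max\{n,K\}=o(n')$, $n'=o(nK)$ and $n'b=o(K^2)$. In all cases $K=o(n')$ and $n'=o(nK)$. Put

$$
\kappa'=\lim\frac{K^2}{2n'b\log2},\qquad d=\Big(1+\frac{\rho\sigma^2}V+\frac\rho{\kappa'}\Big)^{-1}.
$$

Fix $L>0$. We use the prior under which $a\sim\mathcal N(0,VI/K)$, $x\sim\mathcal N(0,I)$ and $\theta$ are independent. The density of $\theta$ is proportional to $\cos^2(\pi\theta\sqrt N/(2L))$ on $|\theta|\le L/\sqrt N$. Write $U_0=(a,x,\theta)$.

**Lemma 9** *Let $\zeta,\xi,\eta$ be standard Gaussian and independent of each other and of $U_0$. Let*

$$
U_1=(\hat a,\hat x,y)=(a+\sigma_a\zeta,\ x+\sigma_x\xi,\ \theta+\sigma_xa^T\xi+\sigma_y\eta),\tag{7}
$$

*where $\sigma_a^2\sim\sigma^2/n'$, $\sigma_x^2\sim1/(\rho n)$ and $\sigma_y^2\sim\sigma^2/n$. For any protocols of $(1+o(1))b$ bits between $U_0$ and $U_1$, we have $\operatorname{mmse}(\eta\mid U_0,\Pi)\ge d-o(1)$.*

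**Proof** We may assume $\kappa'>0$, so that $\log N=o(K^2/n')$. Divide the three components of $U_0$ and $U_1$ by $\sigma_a$, $\sigma_x$ and $\sigma_a\sigma_x$. Put $s=\sigma_y/(\sigma_a\sigma_x)$, so that $s^2\sim\rho n'$.

The diffusion (6) started at $U_0$ satisfies

$$
y_1=y_0+a_0^T(x_1-x_0)+s\eta',\qquad\eta'=\eta_1+\frac1s\int_0^1(a_t-a_0)^Tdx_t .
$$

This is the rescaled form of (7), with $\eta'$ in place of $\eta$. The difference $\eta'-\eta_1$ is independent of $\eta_1$, and its $L^4$ norm is $O(\sqrt K/s)=o(1)$. Conditionally on the paths of $a_t$ and $x_t$, it is a deterministic shift of a standard Gaussian. So the laws of $(\eta',U_0,U_1,\Pi)$ under (6) and of $(\eta,U_0,U_1,\Pi)$ under (7) are at total variation distance $o(1)$. By Lemma 8 it suffices to apply Theorem 5.

The entropy difference is invariant under rescaling. In the original units, $\operatorname{Var}y_1=O(1/n)$ and $\mathsf h(\theta)=-\frac12\log N+O(1)$. Subadditivity of entropy gives

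$$
\mathsf h(U_1)-\mathsf h(U_0)\le\frac{K^2\sigma_a^2}{2V}+\frac{K\sigma_x^2}2+O(\log N)=(1+o(1))\frac{K^2\sigma^2}{2Vn'} .
$$

Substituting this in Theorem 5 gives $d-o(1)$. ■

**Proof of the lower bounds in Theorems 2 and 3**

*Step 1: a submodel.* Put $w=H_\circ^{-1}v/\omega$ and $\ell_i=w^TX_i$, so that $\mathbb E\ell_i^2=1$. In (4), take $u=\theta w$ and $\Gamma=xw^T$. The score equation for $\beta^*$ gives

$$
v^T\beta^*=v^T\beta^\circ+\omega\theta+O(\theta^2).
$$

The prior lies in the model with probability tending to one. Given $\hat\beta$, let $\hat\theta$ be $v^T(\hat\beta-\beta^\circ)/\omega$ clipped to $[-L/\sqrt N,L/\sqrt N]$. For $C\ge4L^2\omega^2$, the maximal truncated risk is at least $\omega^2N\,\mathbb E(\hat\theta-\theta)^2-o(1)$, where the expectation includes the prior.

*Step 2: a worker's sample can be simulated from (7).* For worker $j$, let

$$
\sigma_x^{-2}=\sum_{i\in\mathcal H_j}\ell_i^2,\qquad\hat x=\sigma_x^2\sum_{i\in\mathcal H_j}\ell_iW_i,\qquad Z_i^\circ=W_i-\ell_i\hat x .
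$$

The law of $\mathcal A_j=(X_i,Z_i^\circ)_{i\in\mathcal H_j}$ does not depend on $U_0$. Given $\mathcal A_j$ and $U_0$, we have $\hat x\sim\mathcal N(x,\sigma_x^2I)$.

Stack the labeled observations into a vector $\boldsymbol\ell$, a matrix $\mathbf Z$ with rows $Z_i^\circ$, and a vector $\mathbf Y$ with entries $Y_i-\psi'(X_i^T\beta^\circ)$. Then

$$
\mathbf Y=\boldsymbol\ell\{\theta+a^T(\hat x-x)\}+\mathbf Za+\sigma\boldsymbol\epsilon .
$$

We have $|\boldsymbol\ell|^2/n\to1$ and $n\sigma_x^2\to1/\rho$ in probability. Standard bounds for Gaussian matrices give $\|\mathbf Z\|\le\sqrt n+O_{\mathbb P}(\sqrt K)$ and $|\mathbf Z^T\boldsymbol\ell|=O_{\mathbb P}(\sqrt{nK})$.

Take $\sigma_y^2=(1-\varepsilon)\sigma^2/n$ and $\sigma_a^2=(1-\varepsilon)\sigma^2/n'$, with $\varepsilon\to0$ slowly. The matrix $\Lambda=[\sigma_y\boldsymbol\ell,\ \sigma_a\mathbf Z]$ satisfies

$$
\|\Lambda\|^2\le\max\{\sigma_y^2|\boldsymbol\ell|^2,\ \sigma_a^2\|\mathbf Z\|^2\}+\sigma_y\sigma_a|\mathbf Z^T\boldsymbol\ell| .
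$$

Call $\mathcal A_j$ good if $\|\Lambda\|\le\sigma$ and $|\rho n\sigma_x^2-1|\le\varepsilon$. This has probability tending to one. For good $\mathcal A_j$ and $U_1$ as in (7), the vector

$$
\boldsymbol\ell y+\mathbf Z\hat a+(\sigma^2I-\Lambda\Lambda^T)^{1/2}\boldsymbol\epsilon',
$$

with fresh standard Gaussian $\boldsymbol\epsilon'$, has the conditional law of $\mathbf Y$. We may therefore give the worker $(\mathcal A_j,U_1)$ when $\mathcal A_j$ is good, and its original sample otherwise.

*Step 3: a van Trees inequality.* We adapt the argument in Gill and Levit (1995). Fix $\lambda\in\mathbb R$, with $\lambda=0$ if $\nu=\infty$, and let $D=\partial_\theta+\lambda a^T\nabla_x$. Let $S_0$ be $D$ applied to the log prior, and $S_j$ be $D$ applied to the log-likelihood of machine $j$'s input. Integration by parts gives $\mathbb E\{(\hat\theta-\theta)\sum_{j\ge0}S_j\}=1$.

Let $\mathcal F$ be generated by $U_0$, the master's data and randomness, the public randomness, and all link transcripts $\Pi_j$. The probability of the transcripts is a product of one factor for each machine (the rectangle property; see Bar-Yossef et al., 2004). Hence the workers' inputs are independent given $\mathcal F$. Moreover, $\bar S_j=\mathbb E(S_j\mid\mathcal F)$ depends only on $U_0$, $\Pi_j$ and the public randomness.

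It follows that $\mathbb E\bar S_j\bar S_k=\mathbb ES_jS_k=0$ for distinct workers, and that $\bar S_j$ is orthogonal to $S_0$ and $S_1$. Since $\hat\theta-\theta$ is $\mathcal F$-measurable, the Cauchy–Schwarz inequality gives

$$
\mathbb E(\hat\theta-\theta)^2\ge\Big(\mathbb ES_0^2+\mathbb ES_1^2+\sum_{j\ge2}\mathbb E\bar S_j^2\Big)^{-1}.\tag{8}
$$

Direct calculation gives $\mathbb ES_0^2=\pi^2N/L^2+O(1)$ and $\mathbb ES_1^2=M\lambda^2V+O(n)$.

*Step 4: the information on one link.* When $\mathcal A_j$ is good,

$$
S_j=\frac{1-\lambda|a|^2}{\sigma_y}\eta+\frac{\lambda a^T\xi}{\sigma_x}=\Big(\frac{1-\lambda|a|^2}{\sigma_y}-\frac{\lambda\sigma_y}{\sigma_x^2}\Big)\eta+\frac{\lambda(y-\theta)}{\sigma_x^2}.
$$

The score of the original sample has fourth moment $O(n^2)$, so the bad event contributes $o(n)$ to $\mathbb ES_j^2$. Therefore

$$
\mathbb ES_j^2/n\to(1-\lambda V)^2/\sigma^2+\lambda^2\rho V .
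$$

Fix a good $\mathcal A_j$ and the public randomness. A party holding $U_0$ can simulate the master and all other workers, so $\Pi_j$ is the transcript of a protocol between $U_0$ and $U_1$. Let the worker append the rounded value of $y$, which costs $O(\log N)=o(b)$ bits.

Up to $o(1)$ in $L^2$, the variable $S_j/\sqrt n$ is then $\alpha\eta$ plus a function of $U_0$ and the transcript, where $\alpha=(1-\lambda V)/\sigma-\lambda\rho\sigma$. Additional conditioning can only lower the mmse. Lemma 9 holds for arbitrary sequences of protocols, hence uniformly in the quantities we fixed. Thus

$$
\mathbb ES_j^2-\mathbb E\bar S_j^2=\mathbb E(S_j-\bar S_j)^2\ge n\{\alpha^2d-o(1)\}.
$$

*Step 5: optimization.* Substitute these bounds in (8) and let $L\to\infty$. We obtain $\underline{\mathcal R}\ge\omega^2/\mathcal J(\lambda)$, where

$$
\mathcal J(\lambda)=(1-\lambda V)^2/\sigma^2+(\rho+\nu)V\lambda^2-\alpha^2d .
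$$

Put $V_1=V/\rho$, $\Sigma=\sigma^2+V_1$ and $E_1=\sigma^2\kappa'/\rho$. Then $d=V_1E_1/(\sigma^2V_1+\Sigma E_1)$, and rearranging gives

$$
\mathcal J(\lambda)=\frac1\Sigma+\frac{(V_1-\lambda V\Sigma)^2}{\Sigma(\sigma^2V_1+\Sigma E_1)}+\nu V\lambda^2 .
$$

With $Q_1=E_1+V/\nu$, the minimum over $\lambda$ is $\{\sigma^2+V_1Q_1/(V_1+Q_1)\}^{-1}$. For $\kappa'=\kappa$ this gives (5). For $\kappa'=\infty$, the choice $\lambda=0$ gives $\mathcal J=1/\Sigma$, which proves Theorem 3. ■

**Proof of the upper bound in Theorem 2** In the Gaussian model, $S=I$ and $e=\sigma\epsilon+o(1)$, where the remainder is a function of $X$. So Assumptions 1 and 2 hold with $\tau=\sigma$. With $F(t)=t$, formula (3) becomes

$$
\mathcal V=\omega^2\Big[\sigma^2+\frac1\rho\big\{(1-c)^2V+c^2(\sigma^2\kappa+\rho V/\nu)\big\}\Big]+o(1).
$$

The stated $c$ minimizes this expression and gives (5). The truncated loss is bounded and Lipschitz, so Theorem 1 applies. ■

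**Proof of Proposition 4** For the upper bound, Stein's identity shows that the least squares coefficient of $R$ on $Z$ is $\chi a+o(1)$. Apply Theorem 1, in its version with $a_0=\hat a_1$, with $c=1$, $F(t)=\Phi(t/\chi)-1/2$ and a large constant $\tau$. When $\kappa=0$, it gives $\mathcal V=16\varsigma+o(1)$.

For the lower bound, use the same prior with $\sigma=1$, and take $\lambda=0$. With prior probability tending to one, $\beta^*=4\varsigma\theta+o(N^{-1/2})$. A worker's score divided by $\sqrt n$ equals

$$
\tilde S=n^{-1/2}\sum_i(Y_i-q_i)
$$

up to $o(1)$ in $L^2$, and $\mathbb E\tilde S^2\to\varsigma$. By (8), it suffices to show that $\operatorname{mmse}(\tilde S\mid U_0,\Pi_j)\ge\chi^2d-o(1)$.

Replace this worker's labels by $Y_i=1\{\theta+a^TZ_i+\epsilon_i>0\}$, with $\epsilon_i$ standard Gaussian. The two models coincide at $\theta=0$, and their samples are at total variation distance $O(\sqrt n|\theta|)=o(1)$. By Lemma 8, we may work with the new labels. They are functions of a sample from the Gaussian model, so Step 2 applies, with $\xi=\sqrt n\bar Z$.

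Also give the worker an independent $\check a\sim\mathcal N(a,(nK)^{-1/2}I)$. The pair $(\hat a,\check a)$ can be generated from one Gaussian observation of $a$ with precision $(1+o(1))n$, so Lemma 9 still applies. The worker can compute

$$
G=n^{-1/2}\sum_i\big[Y_i-\Phi\{\check a^T(W_i-\bar W)\}\big].
$$

Given $(a,\check a)$, the terms $\Phi(a^TZ_i)-\Phi(\check a^TZ_i)$ are i.i.d., have mean zero by symmetry, and have variance at most $|\check a-a|^2$. Also $\mathbb E|\check a-a|^2=\sqrt{K/n}\to0$. A Taylor expansion in $\check a^T\bar Z$ therefore gives $G-\tilde S=\chi a^T\xi+o(1)$ in $L^2$. By (7),

$$
\tilde S=\chi\eta+G-\chi\sqrt n(y-\theta)+o(1)\quad\text{in }L^2\text{ on the good event.}
$$

Append the rounded values of $G$ and $y$ to the transcript and apply Lemma 9. When $\kappa=0$ we have $d=0$, which gives the matching lower bound $16\varsigma$. ■

## Appendix C. Proofs for Section 3.4

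**Proof of Theorem 5** We may condition on the public randomness. Define the divergence-free vector fields

$$
\partial_k=\frac\partial{\partial a_k},\qquad\partial_k'=\frac\partial{\partial x_k}+a_k\partial_y,\qquad\text{so that}\qquad\partial_k\partial_k'-\partial_k'\partial_k=\partial_y .
$$

Write $\nabla=(\partial_k,\partial_k')_{k\le K}$. The diffusion (6) has generator $\frac12\{\sum_k(\partial_k^2+\partial_k'^2)+s^2\partial_y^2\}$. Its semigroup $P_t$ has a smooth positive kernel that is symmetric with respect to Lebesgue measure. Let $p_t$ be the density of $U_t$.

*Step 1: the conditional path.* By the rectangle property, $\mathbb P(\Pi=\pi\mid U_0,U_1)=A^\pi(U_1)B^\pi(U_0)$, with both factors in $[0,1]$. For each $\pi$ of positive probability, put

$$
A_t=P_{1-t}A^\pi,\qquad B_t=P_t(B^\pi p_0).
$$

These functions are smooth and positive for $0<t<1$. The joint density of $(U_t,\Pi)$ is $A_tB_t$. Define

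$$
I_t=\sum_\pi\int\frac{|\nabla(A_tB_t)|^2}{A_tB_t}.
$$

Since $\sum_\pi A^\pi(u)B^\pi(u')=1$ for all $u,u'$, we have $\sum_\pi A_t(u)B_t(u')=p_t(u')$. Differentiating in both $u$ and $u'$ gives $\sum_\pi\nabla A_t\cdot\nabla B_t=0$. Hence

$$
I_t=\sum_\pi\int\Big(B_t\frac{|\nabla A_t|^2}{A_t}+A_t\frac{|\nabla B_t|^2}{B_t}\Big).\tag{9}
$$

*Step 2: communication bounds the Fisher information.* For bounded $G\ge0$, apply Itô's formula to the bounded martingale $P_{1-t}G(U_t)$. Dropping the nonnegative term involving $\partial_y$ gives

$$
\frac12\int_0^1P_t\Big(\frac{|\nabla P_{1-t}G|^2}{P_{1-t}G}\Big)dt\le P_1(G\log G)-P_1G\log P_1G .
$$

Take $G=A^\pi$, integrate against $B_0$, use the symmetry of $P_t$ and sum over $\pi$. This yields

$$
\frac12\int_0^1\sum_\pi\int B_t\frac{|\nabla A_t|^2}{A_t}\,dt\le\mathbb E\log\frac{A_1(U_1)}{A_0(U_0)}=I(U_1;\Pi\mid U_0).
$$

Take instead $G=B_0$ and integrate against $A^\pi$. This yields

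$$
\frac12\int_0^1\sum_\pi\int A_t\frac{|\nabla B_t|^2}{B_t}\,dt\le\mathbb E\log\frac{B_0(U_0)}{B_1(U_1)}=I(U_0;\Pi\mid U_1)+\mathsf h(U_1)-\mathsf h(U_0).
$$

Both entropies are finite, because $p_0$ and $p_1$ are bounded and have finite second moments. By the chain rule, each transmitted bit contributes at most $\log2$ to one of the two mutual informations and nothing to the other. Together with (9), this gives

$$
\int_0^1I_t\,dt\le2\{b\log2+\mathsf h(U_1)-\mathsf h(U_0)\}.\tag{10}
$$

*Step 3: the error as a quadratic variation.* Let $\mathcal G_t$ be generated by $\Pi$ and the path up to time $t$. By Bayes' formula, the Markov property and Gaussian integration by parts,

$$
\mathbb E(\eta_1\mid\mathcal G_t)=\eta_t+\phi_t(U_t),\qquad\phi_t=(1-t)s\,\partial_y\log A_t\quad\text{on }\{\Pi=\pi\}.
$$

This is a square-integrable martingale, continuous on $[0,1)$. The law of the path given $\Pi=\pi$ is absolutely continuous with respect to its unconditional law. So the quadratic variation can be computed by Itô's formula under the latter. It follows that

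$$
\operatorname{mmse}(\eta_1\mid U_0,\Pi)\ge\int_0^1\mathbb E\big\{(1+s\,\partial_y\phi_t)^2+|\nabla\phi_t|^2\big\}(U_t)\,dt .\tag{11}
$$

*Step 4: the commutator inequality.* Fix $t\in(0,1)$ at which $I_t$ and the integrand in (11) are finite; this holds for almost every $t$. Let $\vartheta$ be a smooth compactly supported function equal to one near the origin, with values in $[0,1]$. Put $\vartheta_r=\vartheta(a/r,x/r,y/r^2)$, so that $|\nabla\vartheta_r|=O(1/r)$.

With $\mu=\vartheta_rA_tB_t$, the commutation relation and integration by parts give

$$
K\int\mu\,\partial_y\phi_t=\sum_{k=1}^K\int\big(\partial_k'\mu\ \partial_k\phi_t-\partial_k\mu\ \partial_k'\phi_t\big).
$$

Sum over $\pi$, let $r\to\infty$ and apply the Cauchy–Schwarz inequality. Writing $z_t=\mathbb E\,\partial_y\phi_t(U_t)$, we obtain

$$
K^2z_t^2\le I_t\ \mathbb E|\nabla\phi_t(U_t)|^2 .
$$

The integrand in (11) is therefore at least

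$$
(1+sz_t)^2+\frac{K^2z_t^2}{I_t}\ \ge\ \frac{K^2}{K^2+s^2I_t}.
$$

The right side is convex and decreasing in $I_t$. Jensen's inequality and (10) complete the proof. ■
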